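# A Short Pathwise Convergence Proof for Smooth Q-Learning Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**—Asynchronous Q-learning converges with probability one under the max, log-sum-exp, and mellowmax operators. Lee proved this by combining a weighted $p$-norm Lyapunov function with the Borkar and Meyn theorem. This paper gives a short proof of the same theorem under the same assumptions. The temporal-difference errors evaluated at the fixed point form a convergent weighted series. Adding the tail of this series to the iterate cancels the noise exactly, and the limit superior $L$ of the error is then seen to be finite and to satisfy $L\le\gamma L$. The only probabilistic tool is Kolmogorov's criterion for sums of independent variables, whose proof is included. The argument applies to every non-expansive operator and also covers the Boltzmann softmax operator.

**Index Terms**—Reinforcement learning, Q-learning, smooth operators, almost sure convergence, stochastic approximation

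## I. INTRODUCTION

Q-learning [1] estimates the optimal action values of a Markov decision process from sampled transitions. Its smooth variants replace the maximum in the update by the log-sum-exp (LSE) [2], mellowmax [3], or Boltzmann softmax [4] operator. The main theorem of Lee [5, Theorem 3] states that the max, LSE, and mellowmax algorithms converge with probability one under i.i.d. sampling and scalar Robbins–Monro step-sizes. The goal of this paper is a simpler proof of that theorem and of its Boltzmann counterpart [5, Corollary 1].

The proof in [5] establishes the stability of an ordinary differential equation (ODE) and of its scaling limit, and then invokes the Borkar and Meyn theorem [6]. The later version [7] and the switching system analysis [8] also rely on the ODE method. Other routes avoid ODEs but need constructions of their own. The analysis in [9] smooths the norm to obtain a stochastic drift inequality. The elementary proof in [10], following [1], builds an auxiliary action-replay decision process and cites the Robbins–Monro theorem. The classical proofs [11], [12] use a convergence theorem for an auxiliary noise recursion, a rescaling argument, and successively smaller error bounds. The recent survey [13] likewise treats an auxiliary recursion separately by martingale convergence.

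The closest work is that of Littman and Szepesvári [14], [15], which already covers general non-expansive operators. They compare Q-learning with a second learning process whose target is frozen at the fixed point. A stochastic averaging lemma gives the convergence of that process, and a rescaling lemma is used to control the difference between the two. Wainwright [16] also evaluates the noise at the fixed point, and bounds the error of synchronous Q-learning through three auxiliary recursions.

The idea of evaluating the noise at the fixed point is taken from these works. Adding the tail of a noise series is also a known device. It is a form of the perturbed state method [17], and Bravo and Cominetti apply it to an auxiliary averaging recursion in [18, proof of Theorem 2.8]. The final contraction step is the usual one for asynchronous iterations [19]. The observation made here is that, once the noise is evaluated at the fixed point, its tail can be added directly to the Q-learning iterate before anything is known about that iterate. No second learning process then has to be analyzed.

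The contributions are as follows:

1) We prove [5, Theorem 3] at full strength by one change of variables and one deterministic inequality. The proof uses no ODE, Lyapunov construction, martingale theory, rescaling, or stochastic approximation theorem.
2) The same argument gives [5, Corollary 1]. For a fixed Boltzmann parameter, it gives an error bound that, unlike the one in [7], does not depend on the sampling distribution.

## II. PRELIMINARIES

### A. Notation

The $i$-th entry of a vector $x$ is $x(i)$, and $\|x\|:=\max_i|x(i)|$ is the only norm used. The all-ones vector is $\mathbf 1$, and $\mathbb I\{\cdot\}$ is the indicator of an event.

### B. Markov decision problem

Let $\mathcal S$ and $\mathcal A$ be finite sets of states and actions. Let $P(s'|s,a)$ be the transition probability, $r(s,a,s')\in\mathbb R$ the reward, and $\gamma\in[0,1)$ the discount factor. A mapping $h:\mathbb R^{\mathcal A}\to\mathbb R$ is *non-expansive* if $|h(x)-h(y)|\le\|x-y\|$ for all $x,y$. For such an $h$, the Bellman operator

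$$F_h(Q)(s,a):=\sum_{s'\in\mathcal S}P(s'|s,a)\big[r(s,a,s')+\gamma h(Q(s',\cdot))\big]$$

satisfies $\|F_h(Q)-F_h(Q')\|\le\gamma\|Q-Q'\|$. By Banach's fixed point theorem, there is a unique $Q_h^*$ with

$$Q_h^*=F_h(Q_h^*).\tag{1}$$

When $h$ is the maximum, this is the optimal Q-function $Q^*_{\max}$.

### C. Definitions and lemmas

For $x\in\mathbb R^{\mathcal A}$ and $\lambda>0$, define

$$h_{\max}(x):=\max_a x(a),\qquad h_{\rm lse}^\lambda(x):=\frac1\lambda\ln\sum_a e^{\lambda x(a)},$$

$$h_{\rm mm}^\lambda(x):=h_{\rm lse}^\lambda(x)-\frac{\ln|\mathcal A|}{\lambda},\qquad h_{\rm bz}^\lambda(x):=\frac{\sum_a x(a)e^{\lambda x(a)}}{\sum_a e^{\lambda x(a)}}.$$

The next two lemmas are standard. Their usual proofs are recalled so that the whole argument is visible.

**Lemma 1.** *The operators $h_{\max}$, $h_{\rm lse}^\lambda$, and $h_{\rm mm}^\lambda$ are non-expansive. Moreover, $0\le h_{\max}(x)-h_{\rm bz}^\lambda(x)\le\ln|\mathcal A|/\lambda$.*

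*Proof.* Each of the first three operators is nondecreasing in every entry and satisfies $h(y+c\mathbf 1)=h(y)+c$. Since $x\le y+\|x-y\|\mathbf 1$, we get $h(x)\le h(y)+\|x-y\|$, and the same holds with $x$ and $y$ exchanged.

The weights $\pi(a):=e^{\lambda x(a)}/\sum_{a'}e^{\lambda x(a')}$ satisfy $0\le\lambda(h_{\max}(x)-x(a))\le\ln(1/\pi(a))$. Average over $\pi$ and use Jensen's inequality $\sum_a\pi(a)\ln(1/\pi(a))\le\ln|\mathcal A|$. $\square$

**Lemma 2** (Kolmogorov; see [20, Sec. 2.5]). *If $X_0,X_1,\dots$ are independent real random variables with mean zero and $\sum_k\mathbb E[X_k^2]<\infty$, then $\sum_kX_k$ converges with probability one.*

*Proof.* Fix $\epsilon>0$ and $N$. Let $S_m:=\sum_{k=N}^mX_k$, and let $\tau$ be the first $m$ with $|S_m|>\epsilon$. For $l\ge m$, the difference $S_l-S_m$ has mean zero and is independent of $S_m\mathbb I\{\tau=m\}$, so

$$\mathbb E[S_l^2\,\mathbb I\{\tau=m\}]\ge\mathbb E[S_m^2\,\mathbb I\{\tau=m\}]\ge\epsilon^2\,\mathbb P(\tau=m).$$

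Summing over $m\le l$ and letting $l\to\infty$ gives $\mathbb P(\sup_m|S_m|>\epsilon)\le\epsilon^{-2}\sum_{k\ge N}\mathbb E[X_k^2]$. The right side vanishes as $N\to\infty$, so the partial sums are Cauchy with probability one. $\square$

## III. STABILITY OF DETERMINISTIC RECURSIONS UNDER CONTRACTION

Consider a sequence $x_k\in\mathbb R^n$ satisfying

$$x_{k+1}(i)=(1-b_k(i))\,x_k(i)+b_k(i)\,(g_k+\delta_k),\qquad i=1,\dots,n,\tag{2}$$

where $b_k(i)$, $g_k$, and $\delta_k$ are real numbers. Nothing in this section is random.

**Theorem 1.** *Let $\gamma\in[0,1)$, and suppose that*

1) *for each $i$, $b_k(i)\in[0,1]$ for all large $k$, and $\sum_kb_k(i)=\infty$;*
2) *for each $i$, the series $\sum_kb_k(i)\delta_k$ converges;*
3) *$|g_k|\le\gamma\|x_k\|+\eta_k$, where $\eta_k\ge0$ and $\eta:=\limsup_k\eta_k<\infty$.*

*Then $\limsup_k\|x_k\|\le\eta/(1-\gamma)$. In particular, $x_k\to0$ if $\eta=0$.*

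*Proof.* Define

$$t_k(i):=\sum_{j\ge k}b_j(i)\delta_j,\qquad y_k:=x_k+t_k.$$

By condition 2, $t_k\to0$, so it suffices to bound $L:=\limsup_k\|y_k\|$. Adding $t_{k+1}(i)=t_k(i)-b_k(i)\delta_k$ to (2) cancels $\delta_k$:

$$y_{k+1}(i)=(1-b_k(i))\,y_k(i)+b_k(i)\,(g_k+t_k(i)).$$

Put $\epsilon_k:=\eta_k+2\|t_k\|$, so that $\limsup_k\epsilon_k=\eta$. By conditions 1 and 3, there is a $K$ such that, for all $k\ge K$ and all $i$, we have $b_k(i)\in[0,1]$ and

$$|y_{k+1}(i)|\le(1-b_k(i))\,|y_k(i)|+b_k(i)\,(\gamma\|y_k\|+\epsilon_k).\tag{3}$$

Let $M:=\max\{\|y_K\|,\ \sup_k\epsilon_k/(1-\gamma)\}$. Since $\gamma M+\epsilon_k\le M$, induction in (3) gives $\|y_k\|\le M$ for $k\ge K$. Hence $L<\infty$.

Now take any $c>\gamma L+\eta$. From some index $N\ge K$ on, $\gamma\|y_k\|+\epsilon_k\le c$, and (3) gives $|y_{k+1}(i)|-c\le(1-b_k(i))(|y_k(i)|-c)$. Therefore

$$|y_k(i)|-c\le M\prod_{j=N}^{k-1}(1-b_j(i))\le M\exp\Big(-\sum_{j=N}^{k-1}b_j(i)\Big)\to0.$$

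There are finitely many $i$, so $L\le c$. Letting $c\downarrow\gamma L+\eta$ yields $L\le\gamma L+\eta$. $\square$

**Remark 1.** Although no ODE is needed below, the stability conclusion of [5, Theorem 2] also follows from a standard convex combination estimate. Let $\dot x_t=D(F(x_t)-x_t)$, where $D$ is diagonal with entries $d_i>0$ and $F$ is a contraction with factor $\gamma\in(0,1)$ and fixed point $x^*$. Put $\mu:=(1-\gamma)\min_id_i$ and $z_t:=e^{\mu t}(x_t-x^*)$. Then

$$|\dot z_t(i)+(d_i-\mu)z_t(i)|\le\gamma d_i\|z_t\|\le(d_i-\mu)\|z_t\|.$$

Fix $T$, and choose $(t,i)$ attaining $M:=\max_{t\le T}\max_i|z_t(i)|$. Variation of constants gives $M\le\theta\|z_0\|+(1-\theta)M$ with $\theta=e^{-(d_i-\mu)t}>0$, so $M\le\|z_0\|$. Thus $\|x_t-x^*\|\le e^{-\mu t}\|x_0-x^*\|$ for all $t\ge0$.

The example $F(x)=\gamma x$ shows that this rate is optimal. In particular, the rate proportional to $\max_id_i$ printed in [5, (11)] cannot hold in general. The later version [7] has $\min_id_i$.

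## IV. CONVERGENCE OF Q-LEARNING AND ITS SMOOTH VARIANTS

The algorithm and its assumptions are those of [5]. Here $p$ is a fixed state distribution and $\beta$ is a fixed behavior policy.

---

**Algorithm 1** Q-learning with operator $h$

1. Choose any $Q_0\in\mathbb R^{\mathcal S\times\mathcal A}$, and repeat steps 2 and 3 for $k=0,1,\dots$
2. Independently of the past, draw $s_k\sim p$, $a_k\sim\beta(\cdot|s_k)$, and $s_k'\sim P(\cdot|s_k,a_k)$. Set $r_k:=r(s_k,a_k,s_k')$.
3. Leaving all other entries unchanged, set
$$Q_{k+1}(s_k,a_k)=Q_k(s_k,a_k)+\alpha_k\big[r_k+\gamma h(Q_k(s_k',\cdot))-Q_k(s_k,a_k)\big].$$

---

**Assumption 1.** *Every state-action pair has $d(s,a):=p(s)\beta(a|s)>0$. The step-sizes are numbers $\alpha_k>0$ with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.*

### A. Convergence under the max, mellowmax, and LSE operators

**Theorem 2.** *Let Assumption 1 hold, and let $h$ be $h_{\max}$, $h_{\rm lse}^\lambda$, $h_{\rm mm}^\lambda$, or any other non-expansive operator. Then the iterates of Algorithm 1 converge to $Q_h^*$ with probability one.*

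*Proof.* For $i\in\mathcal S\times\mathcal A$, set

$$\begin{aligned}
x_k&:=Q_k-Q_h^*,\\
b_k(i)&:=\alpha_k\,\mathbb I\{(s_k,a_k)=i\},\\
g_k&:=\gamma h(Q_k(s_k',\cdot))-\gamma h(Q_h^*(s_k',\cdot)),\\
\delta_k&:=r_k+\gamma h(Q_h^*(s_k',\cdot))-Q_h^*(s_k,a_k).
\end{aligned}$$

The bracket in Algorithm 1 equals $g_k+\delta_k-x_k(s_k,a_k)$, so (2) holds. Non-expansiveness gives $|g_k|\le\gamma\|x_k\|$, which is condition 3 of Theorem 1 with $\eta_k=0$.

For each $i$, consider the two series

$$\sum_kb_k(i)\delta_k\qquad\text{and}\qquad\sum_k\big(b_k(i)-\alpha_kd(i)\big).\tag{4}$$

In each series, the $k$-th term is $\alpha_k$ times a fixed function of the sample $(s_k,a_k,s_k')$, which ranges over a finite set. The terms are therefore independent and bounded by a constant times $\alpha_k$. They have mean zero, because $\mathbb E[b_k(i)]=\alpha_kd(i)$ and, by (1),

$$\mathbb E[b_k(i)\delta_k]=\alpha_kd(i)\big(F_h(Q_h^*)(i)-Q_h^*(i)\big)=0.$$

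By Lemma 2, with probability one both series converge for every $i$.

Fix such a sample path. The first series gives condition 2. The second gives $\sum_kb_k(i)=\infty$, since $d(i)\sum_k\alpha_k=\infty$. As $0\le b_k(i)\le\alpha_k\to0$, condition 1 holds as well. Theorem 1 yields $x_k\to0$. $\square$

### B. Convergence under the Boltzmann softmax operator

**Corollary 1.** *Let Assumption 1 hold, and let step $k$ of Algorithm 1 use $h_{\rm bz}^{\lambda_k}$, where $\lambda_k>0$ and $\lambda:=\liminf_k\lambda_k\in(0,\infty]$. Then, with probability one,*

$$\limsup_{k\to\infty}\|Q_k-Q_{\max}^*\|\le\frac{\gamma\ln|\mathcal A|}{(1-\gamma)\lambda}.\tag{5}$$

*In particular, $Q_k\to Q_{\max}^*$ with probability one if $\lambda_k\to\infty$.*

*Proof.* Define $x_k$, $b_k$, and $\delta_k$ as in the preceding proof with $h=h_{\max}$, and put

$$g_k:=\gamma h_{\rm bz}^{\lambda_k}(Q_k(s_k',\cdot))-\gamma h_{\max}(Q_{\max}^*(s_k',\cdot)).$$

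Then (2) holds. The series (4) are unchanged, so conditions 1 and 2 hold with probability one. Lemma 1 gives condition 3 with $\eta_k=\gamma\ln|\mathcal A|/\lambda_k$, and Theorem 1 gives (5). $\square$

The case $\lambda_k\to\infty$ is [5, Corollary 1]. For constant $\lambda_k$, the radius obtained in [7] is, in the present notation, the right side of (5) multiplied by $\max_id(i)/\min_id(i)$.

**Remark 2.** The brevity of the proof does not depend on i.i.d. sampling, which enters only through (4). Let $(\mathcal F_k)$ be a filtration for which $(s_k,a_k)$ and $\alpha_k\in[0,1]$ are $\mathcal F_k$-measurable, and $s_k'$ is $\mathcal F_{k+1}$-measurable with conditional law $P(\cdot|s_k,a_k)$ given $\mathcal F_k$. Assume the classical conditions that $\sum_kb_k(i)=\infty$ and $\sum_kb_k(i)^2<\infty$ for every $i$, with probability one.

Then $b_k(i)\delta_k$ is a bounded martingale difference whose conditional variance is at most a constant times $b_k(i)^2$. A square-integrable martingale converges almost surely on the event that the conditional variances of its increments have a finite sum [20, Sec. 4.5]. This gives condition 2, and condition 1 is assumed. Theorem 2 and Corollary 1 therefore also hold along a single trajectory with state-dependent step-sizes.

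## CONCLUSION

The convergence of asynchronous Q-learning and its smooth variants has been reduced to the convergence of the series (4), whose terms are independent and do not involve the iterates. After the tail of the first series is added to the error, the single inequality (3) gives both boundedness and convergence. This proves the main theorem of [5] and its Boltzmann corollary under their original assumptions, without the ODE method or any other stochastic approximation theorem.
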